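# A Short Proof of the Uniform Error Bound for Student-t Process Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Uniform error bounds for Bayesian regression are usually proved on a grid and then extended to the domain, which requires a modulus of continuity for the posterior standard deviation. We prove the bound of Papadimitriou and Sojoudi for Student-t Process Regression (TPR) without this step. On a small ball, the realizations that leave the confidence band from above are far from those that leave it from below. A whole ball therefore costs no more probability than a single point. The result is stronger than the original bound, since its square-root term disappears, and it holds for every Lipschitz kernel.**

## I. Introduction

A controller built on a learned model can be certified only if the model error is bounded at all states and inputs simultaneously. For TPR [1], such a bound is the main theorem of Papadimitriou and Sojoudi [2, Theorem 5.1].

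Their argument adapts the Gaussian process analysis of [3], which builds on the discretization in [4]. The error is bounded on a grid, and three continuity estimates carry the bound to the remaining points: one for the unknown function, one for the posterior mean and one for the posterior standard deviation. The third takes most of the work. The shortest version of this scheme that we know is in [5], where the third estimate follows from a kernel metric inequality of [6]. It still contributes a term to the final bound. Gaussian concentration has also been used in this area, for instance to bound Lipschitz constants [3] and the maximum standardized error [7].

In this work we remove the third estimate. We keep the union bound over a cover and the Lipschitz constant of the mean from [3], [4]. The new step is a two-line separation inequality, after which the classical Gaussian isoperimetric inequality gives the result. We also show that a short calculus argument can replace isoperimetry, so the bound of [2] does not depend on that theorem.

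*Notation:* Norms are Euclidean for vectors and spectral for matrices. We write $\mathbf G$ for a standard Gaussian vector, $G_1$ for its first coordinate, $\Phi$ for the standard normal distribution function and $s_+=\max(s,0)$. The least number of balls of radius $\tau$ that cover $D$ is $N(D,\tau)$.

## II. Problem Formulation

Let $g$ be an unknown function on $D=[0,r]^d$, and let $\mathbf y$ collect $n\ge1$ noisy measurements at $\mathbf z_1,\dots,\mathbf z_n$. The kernel $k$ is $L_k$-Lipschitz in each argument, and $g$ is $L_g$-Lipschitz. Since $g$ is random, we allow $L_g$ to be a random variable.

### A. Student-t Process Regression

For $m>2$, let $R_m=\sqrt{(m-2)/\chi^2_m}$ be independent of $\mathbf G$, so that $\mathbb E R_m^2=1$. A centered Student-t vector with $m$ degrees of freedom and covariance $\boldsymbol\Sigma$ is one distributed as $R_m\boldsymbol\Sigma^{1/2}\mathbf G$. In TPR, $\mathbf y$ and any finitely many values of $g$ form such a vector with $m=\nu>2$. The covariance is given by $k$, with the noise variance $\sigma^2>0$ added on the diagonal of the $\mathbf y$ block.

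Put $\mathbf K=[k(\mathbf z_i,\mathbf z_j)]_{i,j}$, $\mathbf K_\sigma=\mathbf K+\sigma^2\mathbb I_n$, $\mathbf k(\mathbf z)=[k(\mathbf z_i,\mathbf z)]_i$ and $\boldsymbol\alpha=\mathbf K_\sigma^{-1}\mathbf y$. Define

$$\mu_n(\mathbf z)=\boldsymbol\alpha^T\mathbf k(\mathbf z),\tag{1a}$$

$$\sigma_n^2(\mathbf z)=\phi_n\big(k(\mathbf z,\mathbf z)-\mathbf k(\mathbf z)^T\mathbf K_\sigma^{-1}\mathbf k(\mathbf z)\big),\tag{1b}$$

$$\phi_n=\frac{\nu-2+\mathbf y^T\mathbf K_\sigma^{-1}\mathbf y}{\nu+n-2}.\tag{1c}$$

Given $\mathbf y$, the error $e=g-\mu_n$ is a centered Student-t process with $\nu+n$ degrees of freedom and variance $\sigma_n^2$ [1, Lemma 3]. This includes singular covariances, because the conditioning is Gaussian for fixed $R_\nu$, and $R_\nu$ has the posterior law of $\sqrt{\phi_n}R_{\nu+n}$. In [2], (1c) is written with $\mathbf K^{-1}$ in place of $\mathbf K_\sigma^{-1}$. That only increases $\phi_n$, so our bounds cover that version too.

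From now on all probabilities are conditional on $\mathbf y$, and averaging gives the unconditional statements. We abbreviate $R=R_{\nu+n}$ and $T=RG_1$.

### B. The Uniform Error Bound

By (1a) and $\sum_i|\alpha_i|\le\sqrt n\|\boldsymbol\alpha\|$, the error $e$ has Lipschitz constant

$$L=L_g+L_k\sqrt n\|\boldsymbol\alpha\|.\tag{2}$$

For $\tau>0$ and $\delta\in(0,1)$, the assertion of [2, Theorem 5.1] is

$$\mathbb P\Big(|e(\mathbf z)|\le\sqrt[3]{\beta_n}\,\sigma_n(\mathbf z)+\gamma_n(\tau),\ \forall\,\mathbf z\in D\Big)\ge1-\delta,\tag{3}$$

where

$$\beta_n=\frac{C_{\mathcal T}N(D,\tau)}{\delta},\qquad C_{\mathcal T}=\frac{2\nu\sqrt{\nu-2}\,\Gamma(\frac{\nu+1}2)}{(\nu-1)^2\sqrt\pi\,\Gamma(\frac\nu2)},\tag{4a}$$

$$\gamma_n(\tau)=L\tau+\sqrt[3]{\beta_n}\sqrt{2\phi_nnL_k\|\mathbf K_\sigma^{-1}\|\max_{D\times D}k}.\tag{4b}$$

The proof in [2] ends with an additional factor $\tau$ under the square root in (4b). We obtain both versions by proving (3) with $L\tau$ in place of $\gamma_n(\tau)$.

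The use of Bernoulli's inequality in [2] requires $\nu\ge3$, and some restriction is necessary, since (3) is false for $\nu$ close to $2$. Remark 4.4 shows that our proof covers every pair $(\nu,n)$ for which (3) is true.

## III. Motivation

There are two reasons to avoid a modulus of continuity for $\sigma_n$.

First, the available estimates do not give (3) in general. The one in [2] omits the difference $k(\mathbf z,\mathbf z)-k(\mathbf w,\mathbf w)$, so it presumes a kernel with constant diagonal. The one in [5] becomes $\sqrt{2\phi_nL_k\tau}$ for TPR, which exceeds both versions of the square root in (4b) when the noise is large.

Second, the square-root term in (4b) cannot help. Dilating $D$ and $\tau$ by a factor $\lambda$ divides this term by $\sqrt\lambda$ and leaves the rest of (3) unchanged. Letting $\lambda\to\infty$ shows that the theorem as stated is equivalent to the theorem without the term.

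There is an immediate way to avoid the modulus if a factor of two is acceptable. In each ball of the cover, test the error at a point $\mathbf w$ where $\sigma_n$ is smallest. If $|e(\mathbf w)|\le b\sigma_n(\mathbf w)$, then $|e(\mathbf z)|\le b\sigma_n(\mathbf z)+2L\tau$ throughout the ball. To obtain $L\tau$, we let two violating realizations supply each other's test points.

## IV. Theoretical Analysis

**Theorem 4.1:** For all $\nu>2$, $\tau>0$ and $b>0$,

$$\mathbb P\big(|e(\mathbf z)|\le b\,\sigma_n(\mathbf z)+L\tau,\ \forall\,\mathbf z\in D\big)\ge1-N(D,\tau)\,\mathbb P(|T|>b).\tag{5}$$

If $\nu\ge3$ and $b=\sqrt[3]{\beta_n}$, the right side is at least $1-\delta$. In particular, (3) holds.

We need two lemmas. The first bounds the scalar tail. Like the corresponding step in [2], it uses the classical device of weighting the tail by $|T|$.

**Lemma 4.2:** For every $t>0$, we have $\mathbb P(|T|>t)\le\sqrt{2/\pi}\;t^{-3}$.

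*Proof:* Let $q=\nu+n-2>1$. The density of $T$ is proportional to $(1+s^2/q)^{-(q+3)/2}$, and $\mathbb E|T|=\sqrt{2/\pi}\,\mathbb ER\le\sqrt{2/\pi}$. Direct integration gives

$$\mathbb E\big[|T|\mathbf 1_{|T|>t}\big]=\mathbb E|T|\,\Big(1+\frac{t^2}q\Big)^{-\frac{q+1}2}\le\sqrt{\frac2\pi}\,\frac{\kappa(q)}{t^2}.\tag{6}$$

Here $\kappa(q)=2q(q-1)^{(q-1)/2}(q+1)^{-(q+1)/2}$ is the maximum of $t^2(1+t^2/q)^{-(q+1)/2}$, attained at $t^2=2q/(q-1)$. Since $\kappa(1+)=1$ and $(\log\kappa)'=1/q-\operatorname{artanh}(1/q)<0$, we have $\kappa\le1$. The left side of (6) is at least $t\,\mathbb P(|T|>t)$. ∎

The second lemma is a standard consequence of the Gaussian isoperimetric inequality [8], [9]. That inequality states that if $A\subset\mathbb R^p$ is Borel and $\mathbb P(\mathbf G\in A)=\Phi(s)$ with $s\in\mathbb R$, then $\mathbb P(\operatorname{dist}(\mathbf G,A)<t)\ge\Phi(s+t)$ for all $t>0$.

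**Lemma 4.3:** Let $A\subset\mathbb R^p$ be open, with $\|\mathbf x+\mathbf x'\|>2b$ for all $\mathbf x,\mathbf x'\in A$. Then

$$\mathbb P\big(R\mathbf G\in A\cup(-A)\big)\le\mathbb P(|T|>b).$$

*Proof:* Fix $R=\rho$. The open $b$-neighborhood of $A$ is disjoint from its reflection in the origin, so it contains $\rho\mathbf G$ with probability at most $1/2=\Phi(0)$. Isoperimetry gives $\mathbb P(\rho\mathbf G\in A)\le\Phi(-b/\rho)$. Double this inequality and average over $\rho$. ∎

*Proof of Theorem 4.1:* Let $B$ be the intersection of $D$ with a ball of radius $\tau$. By the union bound, (5) follows from

$$\mathbb P\big(\exists\,\mathbf z\in B:\ |e(\mathbf z)|>b\sigma_n(\mathbf z)+L\tau\big)\le\mathbb P(|T|>b).\tag{7}$$

Since $e$ and $\sigma_n$ are continuous, the event is unchanged when $B$ is replaced by a countable dense subset. By monotone convergence we may therefore assume that $B$ is finite.

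Any two values of $e$ on $B$ differ by at most $2L\tau$. Hence $e(\mathbf z)>b\sigma_n(\mathbf z)+L\tau$ implies

$$e(\mathbf z)+e(\mathbf w)>2b\,\sigma_n(\mathbf z)\quad\text{for all }\mathbf w\in B,\tag{8}$$

and the same implication holds for $-e$.

The vector $(e(\mathbf z))_{\mathbf z\in B}$ has the law of $(\langle\mathbf v_{\mathbf z},R\mathbf G\rangle)_{\mathbf z\in B}$, where the $\mathbf v_{\mathbf z}$ are the rows of the square root of its covariance matrix. In particular, $\|\mathbf v_{\mathbf z}\|=\sigma_n(\mathbf z)$. By (8), the left side of (7) is at most $\mathbb P(R\mathbf G\in A\cup(-A))$ for the open set

$$A=\big\{\mathbf x:\ \exists\,\mathbf z\in B\ \ \forall\,\mathbf w\in B,\ \ \langle\mathbf v_{\mathbf z}+\mathbf v_{\mathbf w},\mathbf x\rangle>2b\|\mathbf v_{\mathbf z}\|\big\}.$$

Let $\mathbf x,\mathbf x'\in A$ have witnesses $\mathbf z,\mathbf z'$. Take $\mathbf w=\mathbf z'$ for $\mathbf x$, take $\mathbf w=\mathbf z$ for $\mathbf x'$, and add:

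$$\langle\mathbf v_{\mathbf z}+\mathbf v_{\mathbf z'},\,\mathbf x+\mathbf x'\rangle>2b\big(\|\mathbf v_{\mathbf z}\|+\|\mathbf v_{\mathbf z'}\|\big)\ge2b\,\|\mathbf v_{\mathbf z}+\mathbf v_{\mathbf z'}\|.\tag{9}$$

By Cauchy–Schwarz, $\|\mathbf x+\mathbf x'\|>2b$. Lemma 4.3 now gives (7), and hence (5).

It remains to compare constants. Log-convexity of $\Gamma$ gives $\Gamma(\frac\nu2)^2\le\Gamma(\frac{\nu-1}2)\Gamma(\frac{\nu+1}2)=\frac2{\nu-1}\Gamma(\frac{\nu+1}2)^2$. Thus, for $\nu\ge3$,

$$C_{\mathcal T}^2\ge\frac2\pi\,\frac{\nu^2(\nu-2)}{(\nu-1)^3}=\frac2\pi\Big(1+\frac{\nu^2-3\nu+1}{(\nu-1)^3}\Big)\ge\frac2\pi.\tag{10}$$

With $b^3=\beta_n$, Lemma 4.2 yields $N(D,\tau)\,\mathbb P(|T|>b)\le N(D,\tau)\,C_{\mathcal T}/\beta_n=\delta$. ∎

**Remark 4.4:** For any $\nu>2$, inequality (5) implies (3) whenever

$$\mathbb P(|T|>b)\le C_{\mathcal T}/b^3\quad\text{for all }b>0.\tag{11}$$

This condition is also necessary. Take $k\equiv1$, $L_g=L_k=0$, and $\tau$ so large that $N(D,\tau)=1$. Then $e/\sigma_n$ is constant on $D$ and has the law of $T$, so (3) for all $\delta$ is exactly (11).

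As $\nu\downarrow2$ we have $C_{\mathcal T}\to0$, and (11) fails. The version of $\phi_n$ in [2] does not prevent this failure, since for $n=1$ it exceeds (1c) by a factor of at most $1+\sigma^2$. On the other hand, (5) and Lemma 4.2 show that replacing $C_{\mathcal T}$ by $\sqrt{2/\pi}$ makes (3) true for all $\nu>2$.

### A. An Elementary Substitute for Isoperimetry

The proof above is complete. We now show that isoperimetry, which gives the sharp form (5), can be avoided in proving (3). For $\nu\ge3$ and a nonempty set $A$ as in Lemma 4.3, it suffices by (10) to prove

$$\mathbb P\big(R\mathbf G\in A\cup(-A)\big)\le\sqrt{2/\pi}\;b^{-3}.\tag{12}$$

We use the rotation method of Maurey and Pisier [10]. Let $\mathbf G'$ be a further independent standard Gaussian vector, put $a=2b/\pi$, and define

$$\mathbf X_\theta=R(\mathbf G\cos\theta+\mathbf G'\sin\theta),\qquad F(\mathbf x)=\min\{\operatorname{dist}(\mathbf x,A),2b\},\qquad\psi(\theta)=F(\mathbf X_\theta).$$

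The function $F$ is $1$-Lipschitz, equals $0$ on $A$ and equals $2b$ on $-A$. Thus $\psi'=0$ on the set $U$ of angles $\theta\in[0,2\pi)$ with $\mathbf X_\theta\in A\cup(-A)$. If $U$ is nonempty, then $\psi$ takes both values $0$ and $2b$, because $\mathbf X_{\theta+\pi}=-\mathbf X_\theta$. Its variation over a period is then at least $4b=2\pi a$. Writing $|U|$ for the length of $U$, we get

$$\int_0^{2\pi}\Big(\frac{|\psi'|}a-1\Big)_+d\theta\ \ge\int_{[0,2\pi)\setminus U}\Big(\frac{|\psi'|}a-1\Big)d\theta\ \ge\ |U|.\tag{13}$$

The left side is trivially at least $|U|$ when $U$ is empty.

Fix $\theta$. By Rademacher's theorem, $F$ is almost surely differentiable at $\mathbf X_\theta$. Given $R$ and $\mathbf X_\theta$, the derivative $\dot{\mathbf X}_\theta$ has law $\mathcal N(\mathbf 0,R^2\mathbb I_p)$. Hence $\psi'(\theta)=\langle\nabla F(\mathbf X_\theta),\dot{\mathbf X}_\theta\rangle$ is conditionally a centered Gaussian of variance at most $R^2$. Each $\mathbf X_\theta$ has the law of $R\mathbf G$, so taking expectations in (13) and applying (6) gives

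$$\mathbb P\big(R\mathbf G\in A\cup(-A)\big)\le\mathbb E\Big(\frac{|T|}a-1\Big)_+=\int_a^\infty\frac{\mathbb E[|T|\mathbf 1_{|T|>t}]}{t^2}\,dt\le\sqrt{\frac2\pi}\,\frac{\pi^3\kappa(q)}{24\,b^3}.$$

Here $q\ge2$, so $\kappa(q)\le\kappa(2)=4/(3\sqrt3)$. Since $\pi^3<31.1<18\sqrt3$, inequality (12) follows.

## V. Conclusion

We derived the uniform error bound for TPR from a scalar tail estimate and the separation inequality (9). The argument uses no bound on a grid, no modulus of continuity for the posterior standard deviation and no matrix norm estimate. It keeps the multiplier $\sqrt[3]{\beta_n}$ of [2] and reduces the additive term to $(L_g+L_k\sqrt n\|\boldsymbol\alpha\|)\tau$. With $R\equiv1$, the proof of (5) also removes the corresponding term from the Gaussian process bounds of [3], [5].
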